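\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf A Short Proof of the Gumbel Limit for Spectral Radii of
Lightly Truncated Circular Unitary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Remove the last $k_n$ rows and columns of an $n$ by $n$ Haar
unitary matrix. Miao and Qi~\cite{MQ} showed that the normalized spectral
radius of the remaining block has a Gumbel limit when $k_n\to\infty$ and
$k_n(\log n)^3/n\to0$, which settled a conjecture of Gui and Qi~\cite{GQ}.
We derive their theorem directly from the joint density of the eigenvalues,
using a telescoping sum, Stirling's formula and dominated convergence. The
proof needs only $k_n\to\infty$ and $k_n(\log n)/n\to0$. The normalizing
constants are those of Miao and Qi, once a misprint in their defining
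equation is corrected ($2\pi$ should read $\sqrt{2\pi}$).
\end{abstract}

\section{Introduction}\label{intro}

The extreme eigenvalues of large random matrices behave differently in
Hermitian and non-Hermitian models. The largest eigenvalue of the Gaussian
unitary ensemble follows the law found by Tracy and Widom~\cite{TW} in the
limit. For the complex Ginibre ensemble, Rider~\cite{Rider} shows that the
spectral radius, that is, the largest modulus of an eigenvalue, has a Gumbel
limit. Behind the latter result is an observation of Kostlan~\cite{Kostlan}:
as an unordered collection, the moduli are distributed like independent
random variables.

Truncations of circular unitary matrices have the same structure. Let
$\mathbf U$ be distributed according to Haar measure on the group of
$n\times n$ unitary matrices, let $\mathbf A$ be its upper left $p\times p$
block, where $1\le p<n$, and put $k=n-p$. \.Zyczkowski and
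Sommers~\cite{ZS} prove that the eigenvalues
$\mathbf z_1,\dots,\mathbf z_p$ of $\mathbf A$ have joint density
\begin{equation}\label{density}
C\prod_{1\le i<j\le p}|z_i-z_j|^2\prod_{j=1}^p(1-|z_j|^2)^{k-1}I(|z_j|<1),
\end{equation}
with a normalizing constant $C=C(n,p)$. This is the only fact about random
matrices that we take without proof. We let $p=p_n\to\infty$, $k=k_n$, and
write $R_n=\max_{1\le j\le p_n}|\mathbf z_j|$.

Jiang and Qi~\cite{JQ} obtain a Gumbel limit for $R_n$ when $p_n/n$ stays in
a compact subset of $(0,1)$. Gui and Qi~\cite{GQ} treat the other regimes,
except for $k_n$ between the orders $\log n$ and $(\log n)^3$, where they
conjecture a Gumbel limit. Miao and Qi~\cite{MQ} prove the conjecture.
Recently Ma and Meng~\cite{MM} have determined the limit of the largest real
part of the eigenvalues, both for fixed $k_n$ and for $k_n\to\infty$. In
their Remark 1.3 they also state a unified normalization for $R_n$. They
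omit the details and refer to their argument for the real part, which treats
two ranges of growing $k_n$ separately.

The purpose of this paper is to give a short proof of the theorem of Miao
and Qi. The distribution of $R_n$ is governed by a sum of $p_n$ Beta
probabilities. In \cite{JQ,GQ,MQ} the terms are first approximated, uniformly
over a suitable range of indices, and then added. We add them exactly. What
remains is one integral of one Beta density, and its limit follows from
dominated convergence.

Section~\ref{main} states the theorem and compares the proofs.
Section~\ref{proof} contains three lemmas and the proof of the theorem.

\section{Main Result}\label{main}

By \cite{JQ,GQ}, the normalized spectral radius has a reversed Weibull limit
if $k_n$ is fixed. It converges to the Gumbel distribution
$\Lambda(x)=\exp(-e^{-x})$ if $k_n\to\infty$ with $k_n/\log n\to0$, or if
$k_n/(\log n)^3\to\infty$. Miao and Qi~\cite[Theorem 4]{MQ} join the last
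two ranges by assuming
\begin{equation}\label{old}
k_n\to\infty\quad\mbox{and}\quad\frac{k_n(\log n)^3}{n}\to0
\quad\mbox{as }n\to\infty.
\end{equation}
We work under the weaker condition
\begin{equation}\label{new}
k_n\to\infty\quad\mbox{and}\quad\frac{k_n\log n}{n}\to0
\quad\mbox{as }n\to\infty.
\end{equation}

Fix a constant $c>0$, and let $\lambda_n\in(0,1)$ solve
\begin{equation}\label{lambda}
\lambda-1-\log\lambda+\frac{2}{k_n}\log(1-\lambda)
=\frac1{k_n}\log\Big(\frac{n}{c\,k_n^{3/2}}\Big).
\end{equation}
There is exactly one solution, because the left-hand side decreases strictly
from $\infty$ to $-\infty$ on $(0,1)$. As in \cite{MQ}, put
\[
A_n=\Big(1-\frac{k_n\lambda_n}{n}\Big)^{1/2},\qquad
B_n=\frac{\lambda_n}{2A_nn(1-\lambda_n)}.
\]

\begin{theorem}\label{thm}
Assume \eqref{new}. Then for every $x\in\mathbb R$,
\[
\lim_{n\to\infty}P\Big(\frac{R_n-A_n}{B_n}\le x\Big)
=\exp\Big(-\frac{c}{\sqrt{2\pi}}\,e^{-x}\Big).
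\]
In particular, for $c=\sqrt{2\pi}$, $(R_n-A_n)/B_n$ converges weakly to
$\Lambda$ under \eqref{new}, and hence under \eqref{old}.
\end{theorem}

\noindent{\bf Remark 1.} We leave $c$ free because of a misprint in the
arXiv version of \cite{MQ}. Equation (2.8) there is \eqref{lambda} with
$c=2\pi$, whereas the proof of Lemma 3.7 there uses $c=\sqrt{2\pi}$.
Theorem~\ref{thm} covers both values. It shows that $\sqrt{2\pi}$ is the
correct one, and that the printed value leads to the shifted limit
$\Lambda(x-\frac12\log(2\pi))$.

\vspace{10pt}

\noindent{\bf Remark 2.} The proof in \cite{MQ} runs through thirteen
lemmas. It writes the Beta variables as ratios of Gamma variables, controls
the denominators by moderate deviations, handles the numerators by Temme's
uniform expansion of the incomplete Gamma function, and cuts the range of
indices in two places. None of these steps is needed below. We keep the
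product formula \eqref{product}, which is obtained by Kostlan's argument and
is also the starting point of \cite{JQ,GQ,MQ}, and the elementary bounds on
$\lambda_n$ from \cite[Lemma 3.5]{MQ}. Both are proved here. The saving comes
from the identity \eqref{sum}. It is an integrated form of the known
expression for the mean eigenvalue density through an incomplete Beta
function; see Khoruzhenko and Sommers~\cite[Section 18.3]{KS}. For
$k_n=o(\log n)$, an approximate passage from the sum to a single integral
occurs in the proof of Theorem 3 of Gui and Qi~\cite{GQ}.

\section{Proofs}\label{proof}

We drop the subscript $n$ from $k_n$, $p_n$ and $\lambda_n$. Limits are
taken as $n\to\infty$, and $\sim$ means that the ratio of the two sides
tends to $1$. For $1\le j\le p$ let
\[
f_j(s)=\frac{(k+j-1)!}{(k-1)!\,(j-1)!}\,s^{k-1}(1-s)^{j-1}I(0<s<1),
\qquad F_j(y)=\int_0^yf_j(s)\,ds.
\]
The Beta$(k,j)$ distribution function $F_j(y)$ is the probability that at
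least $k$ out of $k+j-1$ independent uniform points of $(0,1)$ lie below
$y$. Hence $F_j\le F_p$.

The first lemma holds for all $1\le p<n$.

\begin{lemma}\label{exact}
For $0<y<1$,
\begin{equation}\label{product}
P(R_n^2\le1-y)=\prod_{j=1}^p\big(1-F_j(y)\big)
\end{equation}
and
\begin{equation}\label{sum}
\sum_{j=1}^pF_j(y)=\frac ny\int_0^y(y-s)f_p(s)\,ds.
\end{equation}
\end{lemma}

\noindent{\it Proof.} The first product in \eqref{density} is
$|\det(z_i^{j-1})|^2$. Expand it as a sum over pairs of permutations, and
integrate over the discs $|z_i|^2\le1-y$ in polar coordinates. The angular
integrals vanish unless the two permutations agree. With $s=1-|z_i|^2$ we get
\[
P(R_n^2\le1-y)=C\,p!\,\pi^p\prod_{j=1}^p\int_y^1s^{k-1}(1-s)^{j-1}ds,
\qquad 0\le y<1.
\]
Dividing by the same equation at $y=0$ gives \eqref{product}.

Set $f_0=0$. On $(0,1)$ we have $(j-1)f_j(s)/(1-s)=(k+j-1)f_{j-1}(s)$, and so
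\[
\big(sF_j(s)\big)''=2f_j(s)+sf_j'(s)
=\Big(k+j-\frac{j-1}{1-s}\Big)f_j(s)
=(k+j)f_j(s)-(k+j-1)f_{j-1}(s).
\]
The sum over $j$ telescopes. Thus the polynomial $s\sum_{j=1}^pF_j(s)$ has
second derivative $nf_p(s)$. It vanishes at $0$ together with its first
derivative, and integrating twice gives \eqref{sum}.
\hfill$\blacksquare$

\vspace{10pt}

From now on write
\[
t=\frac{k\lambda}{n},\qquad d=k(1-\lambda)=k-nt,\qquad w=\frac{d^2}{k},
\qquad \tau=\lambda-1-\log\lambda .
\]
In this notation \eqref{lambda} reads
\begin{equation}\label{weq}
we^{k\tau}=\frac{n}{c\sqrt k}.
\end{equation}
Under \eqref{new} we have $0<t<k/n\to0$ and $p\sim n$.

\begin{lemma}\label{size}
Assume \eqref{new}. Then $w\to\infty$, $d\to\infty$ and $d^2/n\to0$.
\end{lemma}

\noindent{\it Proof.} Since $\tau=\int_\lambda^1(1-s)s^{-1}ds$,
\begin{equation}\label{tau}
\frac w2\le k\tau\le\frac{w}{2\lambda}.
\end{equation}
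If $w$ were bounded along a subsequence, then $\lambda=1-\sqrt{w/k}\to1$
along it, and the left-hand side of \eqref{weq} would be bounded. But the
right-hand side is at least $\sqrt n/c$. Hence $w\to\infty$ and
$d=\sqrt{kw}\to\infty$. For large $n$, \eqref{weq} and \eqref{tau} now give
$e^{w/2}\le n$. Thus $w\le2\log n$ and $d^2/n=kw/n\to0$.
\hfill$\blacksquare$

\begin{lemma}\label{local}
Assume \eqref{new}. Put $\kappa=c/\sqrt{2\pi}$ and
\[
\psi_n(u)=\frac{nt}{d^2}\,f_p\Big(t\Big(1-\frac ud\Big)\Big),
\qquad u\in\mathbb R.
\]
Then $\psi_n(u)\to\kappa e^{-u}$ for each $u$. Moreover, for all large $n$,
the bound $\psi_n(u)\le2\kappa e^{-u+|u|/2}$ holds on $\mathbb R$.
\end{lemma}

\noindent{\it Proof.} Stirling's formula gives
$\binom nk\sim(2\pi k)^{-1/2}(n/k)^k(n/p)^p$. Also $nt/k=\lambda$ and
$n(1-t)/p=1+d/p$, and $(1+d/p)^p\sim e^d$ because $d^2/p\to0$. Since
$\lambda^ke^d=e^{-k\tau}$, we obtain from \eqref{weq} that
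\begin{equation}\label{stirling}
\psi_n(0)=\frac{p}{w(1-t)}\binom nk t^k(1-t)^p
\sim\frac{n\lambda^k(1+d/p)^p}{w\sqrt{2\pi k}}
\sim\frac{ne^{-k\tau}}{w\sqrt{2\pi k}}=\kappa .
\end{equation}

Let $b=t/(d(1-t))$. If $t(1-u/d)\notin(0,1)$, then $\psi_n(u)=0$. Otherwise,
and in particular for fixed $u$ and large $n$,
\begin{equation}\label{ratio}
\log\frac{\psi_n(u)}{\psi_n(0)}
=(k-1)\log\Big(1-\frac ud\Big)+(p-1)\log(1+bu).
\end{equation}
As $\log(1+v)\le v$, this is at most $-\theta_nu$, where
\[
\theta_n=\frac{k-1}{d}-(p-1)b=\frac{d-1+2t}{d(1-t)}\to1 .
\]
The asserted bound follows as soon as $\psi_n(0)\le2\kappa$ and
$|\theta_n-1|\le1/2$. Next, $t/(1-t)\le k/p$, so that
\[
\frac{k}{d^2}+pb^2\le\frac1w\Big(1+\frac kp\Big)\to0.
\]
For fixed $u$, the expansion $\log(1+v)=v+O(v^2)$ therefore shows that
\eqref{ratio} equals $-\theta_nu+o(1)$. Together with \eqref{stirling}, this
gives $\psi_n(u)\to\kappa e^{-u}$.
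\hfill$\blacksquare$

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm}.} Fix $x\in\mathbb R$. We have
$A_n^2=1-t\to1$ and $2A_nB_n=t/d\to0$. Hence $(A_n+B_nx)^2=1-y$, where
\[
y=t\Big(1-\frac{x_n}{d}\Big),\qquad x_n=x+\frac{B_nx^2}{2A_n}\to x .
\]
Note that $y\sim t$. For large $n$ we have $A_n+B_nx>0$ and $0<y<1$, so the
probability in the theorem is the product \eqref{product}. Substitute
$s=t(1-u/d)$ in \eqref{sum} and in the definition of $F_p(y)$. By
Lemma~\ref{local} and dominated convergence on $[x-1,\infty)$,
\begin{align*}
\sum_{j=1}^pF_j(y)&=\frac ty\int_{x_n}^\infty(u-x_n)\psi_n(u)\,du
\ \to\ \kappa\int_x^\infty(u-x)e^{-u}du=\kappa e^{-x},\\
F_p(y)&=\frac dn\int_{x_n}^\infty\psi_n(u)\,du\ \to\ 0 .
\end{align*}
Finally, $v\le-\log(1-v)\le v/(1-v)$ for $0\le v<1$, and $F_j\le F_p$.
Therefore
\[
\sum_{j=1}^pF_j(y)\le-\log P(R_n\le A_n+B_nx)
\le\frac{1}{1-F_p(y)}\sum_{j=1}^pF_j(y).
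\]
Both bounds tend to $\kappa e^{-x}$, and the theorem follows.
\hfill$\blacksquare$

\vspace{10pt}

\noindent{\bf Remark 3.} With the constants $A_n$ and $B_n$ above, the
assumption $k=o(n/\log n)$ cannot be relaxed to $k=O(n/\log n)$. Indeed,
suppose $k(\log n)/n\to\gamma\in(0,\infty)$. The proof of Lemma~\ref{size}
still gives $w\to\infty$ and $w\le2\log n$, so $\lambda\to1$. Then
\eqref{weq} and \eqref{tau} yield $w\sim\log n$. Hence $d^2/p\to\gamma$ and
$(1+d/p)^p\sim e^{d-\gamma/2}$, and the limit in \eqref{stirling} becomes
$\kappa e^{-\gamma/2}$. The remaining steps use only $k\to\infty$, $k/n\to0$
and $w\to\infty$. For $c=\sqrt{2\pi}$ the limiting distribution is therefore
$\Lambda(x+\gamma/2)$.

\end{document}
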